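\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\SN}{\mathcal{S}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}

\title{Physical realizability of kernel smoothers\\ for diffusion tensor fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which geometries on the $N\times N$ positive definite matrices give weighted means that diffusion itself can produce. The model is diffusion with uniform density in a periodic mixture of the given tensors, with the weights as volume fractions. The arrangement of the mixture is free, and limits are allowed. For long diffusion times, we characterize all smooth affine connections with this property. When any diffusion time is allowed and $N\ge3$, we determine all smooth Riemannian geometries with this property: the only rotation invariant one is the Euclidean geometry. We also show that, for $N\ge3$, every $C^2$ averaging rule consistent with the model has a swelling effect. To second order, its worst-case swelling is at least $1-2/N$ times that of the Euclidean mean. The matrix power mean of order $1-2/N$ is consistent with the model and attains this bound.
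\end{abstract}

\section{Introduction}

In this paper, we study the choice of a geometry for smoothing diffusion tensors. In {\it diffusion tensor magnetic resonance imaging (DT-MRI)}, each voxel carries a positive definite matrix which describes the displacements of water molecules. A kernel smoother replaces this tensor by a weighted mean of its neighbors. The result depends on the geometry in which the mean is taken, and many geometries have been proposed. They include the affine-invariant geometry (Pennec \textit{et al.}, 2006), the log-Euclidean geometry (Arsigny \textit{et al.}, 2006), the square root and Procrustes geometries (Dryden \textit{et al.}, 2009) and the log-Cholesky geometry (Lin, 2019). Thanwerdas and Pennec (2023) describe the large class of orthogonally invariant metrics.

The usual argument against the ordinary Euclidean mean is a physical one. This mean can have a larger determinant than every tensor being averaged. Since the determinant measures the dispersion of water, this {\it swelling effect} is widely regarded as unphysical (Arsigny \textit{et al.}, 2006). Carmichael \textit{et al.} (2010, 2013) compare the Euclidean, log-Euclidean and affine-invariant smoothers by simulation and by second order expansions of the three means. They record the physical objection to swelling, and yet find that the Euclidean smoother is often the most accurate. Pasternak \textit{et al.} (2010) also argue for the Euclidean metric, from the nature of the measurements and their errors. This leaves a basic question: which geometries are actually consistent with diffusion?

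The question has a natural precise form. Fill a voxel with materials whose diffusion tensors are $S_1,\ldots,S_n$, in proportions given by the kernel weights, and let water of uniform density diffuse in it. We call a tensor {\it observable} if it is a limit of the normalized displacement covariances obtained in this way, over all arrangements and diffusion times. We call it {\it realizable} if it can be obtained in the long time limit. A smoother whose output is not observable reports a tensor that no mixture of its inputs, in the stated proportions, would display.

We obtain three results. First, we characterize all smooth affine connections whose means are realizable (Theorem \ref{thm:main}). Their geodesic equation must be $\gamma''=2\gamma'\Gamma(\gamma)\gamma'$, with $\Gamma(S)$ positive semi-definite and $\tr(\Gamma(S)S)=1$. This local condition is also sufficient, for any number of tensors at any contrast. Secondly, for $N\ge3$ we find all smooth Riemannian geometries whose means are observable (Theorem \ref{thm:riem}). They are the Euclidean geometry and an explicit family associated with layers of a fixed orientation. Thus, in three dimensions, the Euclidean geometry is the only rotation invariant Riemannian geometry that passes the test. Thirdly, for $N\ge3$ every $C^2$ averaging rule with observable values swells, and we find the least possible worst-case swelling to second order (Theorem \ref{thm:swell}). For $N=3$ it is one third of the Euclidean swelling. It is attained by the matrix power mean of order $1/3$, which comes from the only realizable connection that is invariant under congruences.

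The closest earlier work belongs to two subjects. In the theory of composites, the set of realizable tensors is called the $G$-closure at fixed volume fractions (Milton, 2002; Allaire, 2002). Its expansion at small contrast is classical (Brown, 1955; Tartar, 1990). So are, for isotropic materials, the bounds of Hashin and Shtrikman (1962), the special role of the geometric mean in the plane (Dykhne, 1971), and the approximate mixing law with exponent $1-2/N$ (Landau and Lifshitz, 1960; Looyenga, 1965; Matheron, 1967). Milton (1985) and Avellaneda (1987) prove that particular effective medium schemes are realizable, and Francfort and Milton (1994) study sets that are stable under lamination. In the theory of matrix means, Lim and P\'alfia (2012) introduce the power means. P\'alfia (2012) shows that they are the only Kubo--Ando means coming from affine connections, and that these connections are in general not metric. Nielsen and Okamura (2026) study midpoint means of dual connections. Kubo--Ando means are congruence invariant by definition, whereas Theorems \ref{thm:main}--\ref{thm:swell} assume no invariance. To our knowledge, neither the two classifications nor the lower bound on swelling has appeared before.

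Section \ref{sec:setup} describes the means and the diffusion model. Section \ref{sec:main} characterizes the realizable geometries, Section \ref{sec:riem} treats the Riemannian ones, and Section \ref{sec:swell} analyzes swelling. The proofs are collected in the appendix.

\section{Kernel Smoothing and Diffusion in Mixtures}\label{sec:setup}

Throughout, $N\ge2$. Let $\SN$ be the space of real symmetric $N\times N$ matrices, $\PN$ the cone of positive definite ones, and $\preceq$ the positive semi-definite order. The input of a kernel smoother at one voxel is a probability measure
$$
\mu=\sum_{i=1}^n w_i\delta_{S_i},\qquad S_i\in\PN,\quad w_i>0,
$$
where the $w_i$ are the normalized kernel weights. We write $\bar S=\sum_i w_iS_i$.

\subsection*{Geometries and their means}

By a {\it geometry} we mean a smooth torsion-free affine connection on $\PN$. Equivalently, it is a geodesic equation
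$$
\gamma''=Q_\gamma(\gamma'),
$$
where $Q_S:\SN\to\SN$ is a homogeneous quadratic map depending smoothly on $S$. A geometry is {\it Riemannian} if it is the Levi-Civita connection of a smooth Riemannian metric, which need not be complete. We do not distinguish between metrics with the same connection. The Euclidean geometry has $Q_S=0$, and the affine-invariant geometry has $Q_S(B)=BS^{-1}B$.

A tensor $X$ is a {\it mean} of $\mu$ if there are geodesics $\gamma_i:[0,1]\to\PN$ with
\begin{equation}\label{eq:mean}
\gamma_i(0)=X,\qquad \gamma_i(1)=S_i,\qquad \sum_{i=1}^n w_i\gamma_i'(0)=0.
\end{equation}
This is the exponential barycenter of \'Emery and Mokobodzki (1991). For a Riemannian metric, (\ref{eq:mean}) is the first order condition for the weighted Karcher mean. It holds at any minimizer of $\sum_i w_id^2(X,S_i)$ that is joined to the $S_i$ by minimizing geodesics.

\subsection*{Apparent diffusion tensors}

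A {\it medium} is a measurable $\mathbb{Z}^N$-periodic map $A:\mathbb{R}^N\to\PN$ with finitely many values. We write $\langle\cdot\rangle$ for the average over the unit cell. The {\it law} of $A$ is the distribution of its values on the cell. Let $(x_\tau)$ be the diffusion with generator $\mathcal{L}=\nabla\cdot(A\nabla)$, with $x_0$ uniform on the cell. The {\it apparent tensor} at time $\tau>0$ is
$$
D_\tau(A):=\frac{1}{2\tau}\,\mathbb{E}\left[(x_\tau-x_0)(x_\tau-x_0)^T\right].
$$
This is the tensor measured by an ideal DT-MRI experiment with short gradient pulses and weak diffusion weighting. The {\it effective tensor} $A^*$ is defined by
\begin{equation}\label{eq:eff}
\xi^TA^*\xi=\min_{\chi}\left\langle(\xi+\nabla\chi)^TA(\xi+\nabla\chi)\right\rangle,\qquad \xi\in\mathbb{R}^N,
\end{equation}
where $\chi$ ranges over periodic $H^1$ functions of mean zero. The minimizer $\chi_\xi$ is called the corrector. We put $D_\infty(A):=A^*$. The following relation is standard for reversible diffusions (cf.\ De Masi \textit{et al.}, 1989).

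\begin{proposition}\label{prop:time}
For every medium and $0<\tau<\infty$,
\begin{equation}\label{eq:time}
\xi^TD_\tau(A)\xi=\xi^TA^*\xi+\tau^{-1}\left\langle\chi_\xi\,(1-e^{\tau\mathcal{L}})\chi_\xi\right\rangle .
\end{equation}
As $\tau$ increases from $0$ to $\infty$, $D_\tau(A)$ decreases from $\langle A\rangle$ to $A^*$.
\end{proposition}

A tensor $T$ is {\it observable} for $\mu$ if $T=\lim_kD_{\tau_k}(A_k)$, where $\tau_k\in(0,\infty]$ and the $A_k$ are media with values in $\{S_1,\ldots,S_n\}$ whose laws tend to $\mu$. It is {\it realizable} if we can take $\tau_k=\infty$. Let $\G(\mu)$ denote the set of realizable tensors. By Proposition \ref{prop:time} and compactness,
\begin{equation}\label{eq:sandwich}
T\ \mbox{observable for}\ \mu\quad\Longrightarrow\quad G\preceq T\preceq\bar S\ \ \mbox{for some}\ G\in\G(\mu).
\end{equation}
A geometry is called observable (or realizable) if every mean of every $\mu$ is observable (or realizable) for $\mu$. Letting $\tau\to0$ shows that the Euclidean geometry is observable.

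\begin{remark}
The arrangement and the diffusion time may depend on $\mu$. So the test is a weak one, which strengthens the negative results below. Passing it does not mean that a given tissue has the required arrangement, or that the smoother has small risk under a given noise model. Variable water density and additional barriers, such as membranes between the materials, are outside the model.
\end{remark}

\section{Characterization of realizable geometries}\label{sec:main}

For $S\in\PN$, define the compact convex set
$$
\K(S):=\{\Gamma\in\SN:\ \Gamma\succeq0,\ \tr(\Gamma S)=1\}.
$$

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] If a geometry is observable, then there is a smooth map $\Gamma:\PN\to\SN$ such that
\begin{equation}\label{eq:form}
Q_S(B)=2B\,\Gamma(S)\,B,
\end{equation}
with $\Gamma(S)\succeq0$ and $\tr(\Gamma(S)S)\le1$ for all $S$.
\item[(b)] A geometry is realizable if and only if it has the form (\ref{eq:form}) with $\Gamma(S)\in\K(S)$ for all $S$.
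\end{itemize}
\end{theorem}

\begin{remark}\label{rem:local}
The proofs of necessity use only the midpoints of sufficiently short geodesic segments. For a Riemannian metric, these are the Karcher means of nearby pairs. Hence a geometry that violates the conditions of Theorem \ref{thm:main} already fails for two nearby tensors with equal weights. By part (b), if all these midpoints are realizable, then so is every mean. We do not claim the converse of part (a) for general geometries.
\end{remark}

\begin{remark}
Carmichael \textit{et al.} (2010) approximate a mean in one pass, by moving along a geodesic towards $S_{j+1}$ by the fraction $w_{j+1}/(w_1+\cdots+w_{j+1})$. The output depends on the ordering. Each step computes a mean of two tensors. So in a realizable geometry, Lemma \ref{lem:closure}(b) in the appendix shows that the output lies in $\G(\mu)$ for every ordering.
\end{remark}

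Theorem \ref{thm:main} gives an infinite dimensional family of geometries. Independence of the spatial coordinates singles out one of them.

\begin{corollary}\label{cor:power}
Exactly one realizable geometry is invariant under all congruences $S\mapsto gSg^T$, namely the one with $\Gamma(S)=S^{-1}/N$. For $N=2$ it is the affine-invariant geometry. For $N\ge3$ its mean is the unique solution in $\PN$ of
\begin{equation}\label{eq:power}
X=\sum_{i=1}^nw_i\,X^{1/2}\left(X^{-1/2}S_iX^{-1/2}\right)^{p}X^{1/2},\qquad p=1-\frac2N .
\end{equation}
\end{corollary}

\begin{remark}
The solution of (\ref{eq:power}) is the power mean of order $p$. Lim and P\'alfia (2012) prove that, for $0<p\le1$, the right side is a contraction of ratio at most $1-p$ in the Thompson metric on $\PN$. Thus the solution exists, is unique, and can be computed by iteration. For commuting $3\times3$ tensors it equals $(\sum_iw_iS_i^{1/3})^3$, the law of Landau, Lifshitz and Looyenga. If $B_i=S_i-\bar S=O(t)$, expanding (\ref{eq:power}) gives
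$$
X=\bar S-\frac1N\sum_iw_iB_i\bar S^{-1}B_i+O(t^3).
$$
Carmichael \textit{et al.} (2010) obtain the same expansion for the affine-invariant mean, with $1/2$ in place of $1/N$. For $N=3$, the leading bias under additive noise is therefore smaller by one third.
\end{remark}

\section{Comparison of Riemannian geometries}\label{sec:riem}

We next determine which of these geometries come from a metric. For a unit vector $u$ and $c\ge0$, the {\it layered geometry} is given by (\ref{eq:form}) with
\begin{equation}\label{eq:layered}
\Gamma(S)=\frac{uu^T}{c+u^TSu}.
\end{equation}
We show in the appendix that it is Riemannian and that its means are given by
\begin{equation}\label{eq:layermean}
M_{u,c}(\mu):=\bar S-\sum_{i=1}^n\frac{w_i\,(S_iu-z)(S_iu-z)^T}{c+u^TS_iu},
\end{equation}
where $z$ is the average of the vectors $S_iu$ with weights proportional to $w_i/(c+u^TS_iu)$. For $c=0$, this is the classical effective tensor of a stack of layers with normal $u$.

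\begin{theorem}\label{thm:riem}
\begin{itemize}
\item[(a)] Let $N\ge3$. A Riemannian geometry is observable if and only if it is Euclidean or layered. It is realizable if and only if it is layered with $c=0$. In particular, among rotation invariant Riemannian geometries, only the Euclidean one is observable, and none is realizable.
\item[(b)] Let $N=2$. A Riemannian geometry is realizable if and only if it is the affine-invariant geometry or is layered with $c=0$.
\end{itemize}
\end{theorem}

\begin{remark}
For $N=3$, this excludes the affine-invariant, log-Euclidean, square root and Procrustes geometries. The log-Euclidean geometry is not observable for $N=2$ either. Indeed, the curves $t\mapsto e^tS$ are geodesics, so (\ref{eq:form}) would force $\Gamma(S)=S^{-1}/2$. This is the affine-invariant connection, which is curved, while the log-Euclidean connection is flat.
\end{remark}

For the affine-invariant mean, the failure occurs for typical nearby pairs, and also at contrasts that are not small.

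\begin{proposition}\label{prop:generic}
\begin{itemize}
\item[(a)] Let $S\in\PN$ and let $B\in\SN$ have rank at least three. For all sufficiently small $t>0$, the affine-invariant mean of $S\pm tB$ with equal weights is not observable.
\item[(b)] Let $N=3$ and $1<b<4$. The tensor $\sqrt b\,I$, which is both the affine-invariant and the log-Euclidean mean of $I$ and $bI$ with equal weights, is not observable.
\end{itemize}
\end{proposition}

\section{Perturbation analysis of the swelling effect}\label{sec:swell}

We now consider averaging rules that need not come from any geometry. Fix $S\in\PN$. For $L\in\SN$ with $\tr L=0$ and $\tr L^2=1$, the two tensors
$$
S_t^{\pm}:=S^{1/2}e^{\pm tL}S^{1/2}
$$
have the same determinant as $S$. A rule swells if their average has a larger one.

\begin{theorem}\label{thm:swell}
Let $N\ge3$. Let $M$ be a $C^2$ map from a neighborhood of $(S,S)$ to $\PN$, such that $M(S_1,S_2)$ is always observable for $\frac12\delta_{S_1}+\frac12\delta_{S_2}$. Then
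$$
\log\det M(S_t^+,S_t^-)-\log\det S=\sigma(L)\,t^2+o(t^2),
\qquad\mbox{where}\quad \max_L\sigma(L)\ge\frac12-\frac1N .
$$
The Euclidean mean has $\sigma\equiv1/2$, and the power mean (\ref{eq:power}) has $\sigma\equiv1/2-1/N$. Any rule attaining the bound agrees with this power mean up to second order at $(S,S)$.
\end{theorem}

\begin{remark}
The statement is local. For $N\ge3$, it excludes every rule that interpolates determinants geometrically and is $C^2$ near some pair $(S,S)$, such as the log-Cholesky mean.
\end{remark}

Among the dimensions $N\ge3$, smoothness is needed to force swelling only when $N=3$.

\begin{proposition}\label{prop:rough}
\begin{itemize}
\item[(a)] If $N=3$, then every $\mu$ has a realizable tensor $T$ with $\det T\le\max_i\det S_i$.
\item[(b)] If $N\ge4$, then there is an $L$ such that, for all sufficiently small $t>0$, every tensor observable for $\frac12\delta_{S_t^+}+\frac12\delta_{S_t^-}$ has determinant larger than $\det S$.
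\end{itemize}
\end{proposition}

\section*{Appendix}

\subsection*{Facts about composites}

Write $F(\Delta,\Gamma):=\Delta(I+\Gamma\Delta)^{-1}$ for $\Delta,\Gamma\in\SN$. This matrix is symmetric, and
\begin{equation}\label{eq:group}
F(F(\Delta,\Gamma_1),\Gamma_2)=F(\Delta,\Gamma_1+\Gamma_2)
\end{equation}
whenever the inverses exist. We use three standard facts.

\begin{enumerate}
\item[(F1)] {\it Continuity.} For media with values in a fixed compact subset of $\PN$, there are $C,\theta>0$ with $\|A_1^*-A_2^*\|\le C\langle\|A_1-A_2\|\rangle^{\theta}$. This follows from (\ref{eq:eff}) and H\"older's inequality, since the gradients of the correctors are uniformly bounded in $L^q$ for some $q>2$ (Meyers, 1963).

\item[(F2)] {\it Reiterated homogenization.} Let $E_1,\ldots,E_k$ be a measurable partition of the cell, and let $A_1,\ldots,A_k$ be media. On $E_j$, put $A=A_j^*$ and $A^{(l)}(x)=A_j(lx)$. Then $A^{(l)}$ $H$-converges to $A$ as the integer $l$ tends to infinity (Allaire, 1992; Jikov \textit{et al.}, 1994). In particular, the effective tensors converge, the correctors converge in $L^2$, and the resolvents and semigroups on the torus converge strongly. By (\ref{eq:time}), $D_\tau(A^{(l)})\to D_\tau(A)$ for every $\tau\in(0,\infty]$.

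\item[(F3)] {\it Lamination.} We have $M_{u,0}(\mu)\in\G(\mu)$ for every $u$. Also, if $S$ and $S+2\Delta$ lie in $\PN$ and $\Gamma\in\K(S)$, then
\begin{equation}\label{eq:tartar}
S+F(\Delta,\Gamma)\in\G\left(\tfrac12\delta_S+\tfrac12\delta_{S+2\Delta}\right).
\end{equation}
This is the sequential lamination formula of Tartar (1985); see also Milton (2002, Chapter 9). It is usually stated for convex combinations of the matrices $uu^T/(u^TSu)$. Diagonalizing $S^{1/2}\Gamma S^{1/2}$ shows that these fill $\K(S)$.
\end{enumerate}

By (F1), the media in the definition of $\G(\mu)$ may be taken to have law exactly $\mu$. All measures below are finitely supported probability measures on $\PN$.

\begin{lemma}\label{lem:closure}
\begin{itemize}
\item[(a)] Suppose that $\mu_k\to\mu$ weakly, with supports in a fixed compact set. If $T_k\in\G(\mu_k)$ and $T_k\to T$, then $T\in\G(\mu)$.
\item[(b)] Let $T_j\in\G(\mu_j)$, and let $t_j\ge0$ sum to one. Then $\G(\sum_jt_j\delta_{T_j})\subset\G(\sum_jt_j\mu_j)$.
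\item[(c)] Under the assumptions of (b), $\sum_jt_jT_j$ is observable for $\sum_jt_j\mu_j$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} A medium with law $\mu_k$ can be changed into one with law $\mu$ at an $L^1$ cost equal to the Wasserstein distance $W_1(\mu_k,\mu)$. So (a) follows from (F1).

For (b), take a medium equal to $T_j$ on sets $E_j$ of volume $t_j$. Choose media $A_j$ with law $\mu_j$ and with $A_j^*$ close to $T_j$. By (F1), the medium $A$ of (F2) has nearly the same effective tensor as the given one. The laws of $A^{(l)}$ tend to $\sum_jt_j\mu_j$, and their effective tensors tend to $A^*$. This proves (b). For (c), use the same media. Letting $l\to\infty$ and then $\tau\to0$, we get $D_\tau(A^{(l)})\to\sum_jt_jA_j^*$, which is as close as we wish to $\sum_jt_jT_j$. \hfill$\Box$

\medskip
The next lemma is the classical small contrast expansion.

\begin{lemma}\label{lem:contrast}
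For every $G\in\G(\frac12\delta_{S+B}+\frac12\delta_{S-B})$, there is a $\Gamma\in\K(S)$ with
$$
G=S-B\Gamma B+O(\|B\|^3)\qquad\mbox{as }B\to0 .
$$
The remainder is uniform in $G$, and locally uniform in $S$.
\end{lemma}

\noindent{\bf Proof:} Let $A=S+\phi B$, with $\phi=\pm1$ and $\langle\phi\rangle=0$. Let $\Pi$ be the Fourier multiplier on the torus with symbol $\Pi(k)=kk^T/(k^TSk)$ for $k\ne0$, and $\Pi(0)=0$. Its norm on $L^2$ is at most $\|S^{-1}\|$. For $e=\xi+\nabla\chi_\xi$, the equation $\nabla\cdot(Ae)=0$ reads $e=\xi-\Pi(\phi Be)$. Hence $e=\xi-\Pi(\phi B\xi)+O(\|B\|^2|\xi|)$ in $L^2$, and
$$
A^*\xi=\langle Ae\rangle=S\xi-B\Gamma B\xi+O(\|B\|^3|\xi|),\qquad
\Gamma=\sum_{k\ne0}|\hat\phi(k)|^2\,\Pi(k).
$$
By Parseval's identity, $\Gamma\in\K(S)$. The constants do not depend on $\phi$, and $\K(S)$ is compact, so the estimate passes to limits. \hfill$\Box$

\subsubsection*{Proof of Proposition \ref{prop:time}}

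Put $\chi=\chi_\xi$ and $\psi(x)=\xi^Tx+\chi(x)$. Since $\mathcal{L}\psi=0$, the process $\psi(x_\tau)-\psi(x_0)$ is a martingale, with variance $2\tau\,\xi^TA^*\xi$. It is uncorrelated with $\chi(x_0)$ by the martingale property. By the symmetry and periodicity of the heat kernel, it is also uncorrelated with $\chi(x_\tau)$. Therefore
$$
\mathbb{E}\left(\xi^T(x_\tau-x_0)\right)^2=2\tau\,\xi^TA^*\xi+\mathbb{E}\left(\chi(x_\tau)-\chi(x_0)\right)^2,
$$
which is (\ref{eq:time}). For $\lambda\ge0$, the function $(1-e^{-\tau\lambda})/\tau$ decreases from $\lambda$ to $0$. By the spectral theorem, the last term in (\ref{eq:time}) decreases from $\langle\nabla\chi^TA\nabla\chi\rangle=\xi^T(\langle A\rangle-A^*)\xi$ to $0$. \hfill$\Box$

\subsection*{Realizable geometries}

In Lemma \ref{lem:contrast}, the matrix $\Gamma$ may depend on $B$. For a quadratic map this dependence can be removed.

\begin{lemma}\label{lem:quad}
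Let $R:\SN\to\SN$ be a homogeneous quadratic map. Suppose that for each $B$ there is a $\Gamma_B\in\K(S)$ with $0\preceq R(B)\preceq B\Gamma_BB$. Then $R(B)=B\Gamma B$ for a single $\Gamma\succeq0$ with $\tr(\Gamma S)\le1$. If $R(S)=S\Gamma_SS$, then $\Gamma\in\K(S)$.
\end{lemma}

\noindent{\bf Proof:} Fix $\xi\ne0$. The quadratic form $B\mapsto\xi^TR(B)\xi$ is nonnegative, and vanishes on the kernel of the surjection $B\mapsto B\xi$ onto $\mathbb{R}^N$. It therefore equals $(B\xi)^T\Gamma^\xi(B\xi)$ for some $\Gamma^\xi\succeq0$. For $B=vv^T$, the hypothesis forces $R(vv^T)=r(v)vv^T$ with a scalar $r(v)$. Thus $v^T\Gamma^\xi v=r(v)$ whenever $v^T\xi\ne0$. Any two of the forms $\Gamma^\xi$ agree on a dense set of vectors $v$, so they all equal one matrix $\Gamma$. Taking $B=S$ gives $\Gamma\preceq\Gamma_S$, with equality under the last assumption. \hfill$\Box$

\subsubsection*{Proof of Theorem \ref{thm:main}}

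{\it Necessity.} Let $\gamma$ be the geodesic with $\gamma(0)=S$ and $\gamma'(0)=B$. Then $\gamma(\pm t)=\bar S_t\pm B_t$, where
$$
\bar S_t=S+\tfrac12t^2Q_S(B)+O(t^3),\qquad B_t=tB+O(t^3).
$$
The tensor $S$ is a mean of $\gamma(t)$ and $\gamma(-t)$ with equal weights. If it is observable, then (\ref{eq:sandwich}) and Lemma \ref{lem:contrast} give $\Gamma_t\in\K(\bar S_t)$ with
$$
0\preceq\bar S_t-S\preceq B_t\Gamma_tB_t+O(t^3).
$$
If it is realizable, the second relation is an equality. Divide by $t^2$ and let $t\to0$ along a sequence on which $\Gamma_t$ converges. Lemma \ref{lem:quad} then applies to $R=Q_S/2$. The resulting $\Gamma(S)=\frac12S^{-1}Q_S(S)S^{-1}$ is smooth. This proves (a) and the necessity in (b).

\medskip\noindent
{\it Sufficiency.} Suppose that $\Gamma(S)\in\K(S)$ for all $S$, and let $X$ and $\gamma_1,\ldots,\gamma_n$ satisfy (\ref{eq:mean}). We replace these geodesics by a finite star of tensors, in which every inner vertex is an exact mixture of its neighbors. We then substitute these mixtures into one another. Repeated substitution of this kind is a known device for laminates (Nesi and Milton, 1991).

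Let $h=1/m$ for a large integer $m$. Put
$$
Z_{i,1}=X+h\gamma_i'(0),\qquad Z_0=M_{u,0}\Big(\sum_iw_i\delta_{Z_{i,1}}\Big),
$$
for any fixed $u$. Since $\sum_iw_iZ_{i,1}=X$, formula (\ref{eq:layermean}) gives $Z_0=X+O(h^2)$. By (F3),
\begin{equation}\label{eq:center}
Z_0\in\G\Big(\sum_iw_i\delta_{Z_{i,1}}\Big).
\end{equation}
Set $Z_{i,0}=Z_0$, and for $0\le j\le m-2$ define
$$
Z_{i,j+2}=Z_{i,j}+2F\big(Z_{i,j+1}-Z_{i,j},\,-\Gamma(Z_{i,j})\big).
$$
In terms of $V_{i,j}=(Z_{i,j+1}-Z_{i,j})/h$, this recursion reads
$$
Z_{i,j+1}=Z_{i,j}+hV_{i,j},\qquad
V_{i,j+1}=V_{i,j}+2hV_{i,j}\Gamma(Z_{i,j})V_{i,j}+O(h^2),
$$
uniformly on compact subsets of $\PN\times\SN$. This is Euler's scheme for the geodesic equation, with an additional error $O(h^2)$ per step. Its initial value is $(X,\gamma_i'(0))+O(h)$. By the discrete Gronwall inequality, for large $m$ the recursion is well defined, stays in a fixed compact set, and satisfies
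\begin{equation}\label{eq:euler}
Z_{i,j}=\gamma_i(jh)+O(h),\qquad 0\le j\le m.
\end{equation}
Apply (\ref{eq:tartar}) with $S=Z_{i,j}$, $\Gamma=\Gamma(Z_{i,j})$ and $\Delta=F(Z_{i,j+1}-Z_{i,j},-\Gamma)$. By (\ref{eq:group}), $S+F(\Delta,\Gamma)=Z_{i,j+1}$, so that
\begin{equation}\label{eq:leg}
Z_{i,j+1}\in\G\left(\tfrac12\delta_{Z_{i,j}}+\tfrac12\delta_{Z_{i,j+2}}\right).
\end{equation}

Consider the following random walk on the vertices of the star, started at the center. From the center it moves to $(i,1)$ with probability $w_i$. From $(i,j)$ with $0<j<m$ it moves to either neighbor with probability $1/2$. The vertices $(i,m)$ are absorbing. Let $\nu_k$ be the law of the tensor at its position after $k$ steps. By (\ref{eq:center}), (\ref{eq:leg}), Lemma \ref{lem:closure}(b) and induction, $Z_0\in\G(\nu_k)$ for every $k$.

Each excursion from the center enters leg $i$ with probability $w_i$, and is then absorbed with probability $1/m$, whatever the leg. Hence $\nu_k\to\sum_iw_i\delta_{Z_{i,m}}$, and Lemma \ref{lem:closure}(a) gives $Z_0\in\G(\sum_iw_i\delta_{Z_{i,m}})$. Finally let $m\to\infty$. By (\ref{eq:euler}) and Lemma \ref{lem:closure}(a), $X\in\G(\mu)$. \hfill$\Box$

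\subsubsection*{Proof of Corollary \ref{cor:power}}

Invariance of (\ref{eq:form}) means that $\Gamma(gSg^T)=g^{-T}\Gamma(S)g^{-1}$. Taking $g$ orthogonal shows that $\Gamma(I)=aI$. Hence $\Gamma(S)=aS^{-1}$, and Theorem \ref{thm:main}(b) holds exactly when $a=1/N$. For $N\ge3$, the geodesic equation is $\gamma''=(1-p)\gamma'\gamma^{-1}\gamma'$. Its solution from $X$ with velocity $X^{1/2}VX^{1/2}$ is $X^{1/2}(I+ptV)^{1/p}X^{1/2}$, as long as $I+ptV$ is positive definite. It reaches $S_i$ at time one if and only if $pV=(X^{-1/2}S_iX^{-1/2})^p-I$. Thus (\ref{eq:mean}) is equivalent to (\ref{eq:power}), which has a unique solution by Lim and P\'alfia (2012). \hfill$\Box$

\subsection*{Riemannian geometries}

Write $\partial_B$ for the derivative with respect to $S$ in the direction $B$. Under (\ref{eq:form}), a field $C(t)$ along a curve $S(t)$ is parallel when $C'=S'\Gamma C+C\Gamma S'$. Parallel transport is therefore a congruence:
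\begin{equation}\label{eq:transport}
C(t)=H(t)C(0)H(t)^T,\qquad H'=S'\Gamma H,\quad H(0)=I .
\end{equation}
Connections of this form are known in parabolic geometry as Weyl connections. Up to sign, the map $\rho$ below is their Rho tensor (\v{C}ap and Slov\'ak, 2009). The proof uses no results from that theory.

\subsubsection*{Proof of Theorem \ref{thm:riem}: necessity}

Let $g$ be a metric whose geometry is observable. By Theorem \ref{thm:main}(a), it has the form (\ref{eq:form}), with $\Gamma\succeq0$ and $\tr(\Gamma S)\le1$.

\medskip\noindent{\it Step 1: a parallel tensor.} Let $P(S)$ be the average of $vv^T$ under the uniform distribution on the body
$$
\{v\in\mathbb{R}^N:\ g_S(vv^T,vv^T)\le1\}.
$$
Then $P$ is smooth and positive definite. Parallel transport is an isometry, so the linear map $H(t)$ in (\ref{eq:transport}) carries the body at $S(0)$ onto the body at $S(t)$. Hence $P(S(t))=HP(S(0))H^T$. With $W=P^{-1}$, this gives
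\begin{equation}\label{eq:parallel}
\partial_CP=C\Gamma P+P\Gamma C,\qquad \partial_CW=-WC\Gamma-\Gamma CW .
\end{equation}

\medskip\noindent{\it Step 2: an equation for $\Gamma$.} Put $\rho(B)=\partial_B\Gamma+\Gamma B\Gamma$. Differentiating (\ref{eq:parallel}),
$$
\partial_B\partial_CP=C\rho(B)P+P\rho(B)C+C\Gamma P\Gamma B+B\Gamma P\Gamma C ,
$$
and this must be symmetric in $B$ and $C$. At a fixed $S$, define $\hat\rho(B)=P^{1/2}\rho(P^{1/2}BP^{1/2})P^{1/2}$. The symmetry becomes
$$
C\hat\rho(B)+\hat\rho(B)C=B\hat\rho(C)+\hat\rho(C)B\qquad\mbox{for all }B,C\in\SN .
$$
Taking $C=I$ gives $2\hat\rho(B)=Br+rB$, where $r=\hat\rho(I)$. Substituting this back shows that $r$ commutes with $BC-CB$. These commutators span the skew-symmetric matrices, so the symmetric matrix $r$ commutes with all rotations. Thus $r=\kappa I$ for a smooth scalar function $\kappa$, and
\begin{equation}\label{eq:kappa}
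\partial_C\Gamma=-\Gamma C\Gamma+\kappa\,WCW .
\end{equation}
Differentiating again, with the help of (\ref{eq:parallel}) and (\ref{eq:kappa}),
\begin{align*}
\partial_B\partial_C\Gamma={}&(\partial_B\kappa)\,WCW+\Gamma B\Gamma C\Gamma+\Gamma C\Gamma B\Gamma\\
&-\kappa\,(WBWC\Gamma+WCWB\Gamma+\Gamma BWCW+\Gamma CWBW)\\
&-\kappa\,(WB\Gamma CW+WC\Gamma BW).
\end{align*}
Apart from the first term, the right side is symmetric in $B$ and $C$. Hence $(\partial_B\kappa)C=(\partial_C\kappa)B$. Taking $B$ and $C$ linearly independent shows that $\kappa$ is constant.

\medskip\noindent{\it Step 3: integration.} Choose $s\in\mathbb{C}$ with $s^2=-\kappa$, and put $Y_\pm=\Gamma\pm sW$. By (\ref{eq:parallel}) and (\ref{eq:kappa}), both matrices satisfy $\partial_CY=-YCY$. For such a $Y$, let $Y_0=Y(I)$ and
$$
J(S)=Y(S)\,(I+(S-I)Y_0)-Y_0 .
$$
Then $\partial_CJ=-YCJ$ and $J(I)=0$, so $J\equiv0$. A vector annihilated by $I+(S-I)Y_0$ is thus annihilated by $Y_0$, and so is zero. Therefore
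\begin{equation}\label{eq:riccati}
Y(S)=Y_0\,(I+(S-I)Y_0)^{-1}\qquad\mbox{for all }S\in\PN .
\end{equation}

\medskip\noindent{\it Step 4: the trace bound.} At $S=tI$, (\ref{eq:riccati}) gives
$$
2\ \ge\ 2\tr(\Gamma(S)S)=\sum_y\frac{ty}{1+(t-1)y},
$$
where $y$ runs over the $2N$ eigenvalues of $Y_+(I)$ and $Y_-(I)$, counted with algebraic multiplicity. Letting $t\to\infty$, we see that at most two of these eigenvalues are nonzero. There are three cases.
\begin{itemize}
\item If $\kappa>0$, the imaginary parts of $Y_\pm(I)$ are definite. Both matrices are then invertible, which is impossible.
\item If $\kappa<0$, take $s>0$. Then $Y_+(I)$ is positive definite. This forces $N=2$ and, since $Y_-(I)$ is real symmetric, $Y_-(I)=0$. By (\ref{eq:riccati}), $Y_-\equiv0$ and $\Gamma=Y_+/2$. The eigenvalues of $Y_+(I)$ are at most one, because $1+(t-1)y\ne0$ for all $t>0$. If the geometry is realizable, they sum to two. Then $Y_+(I)=I$ and $\Gamma(S)=S^{-1}/2$.
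\item If $\kappa=0$, then $Y_\pm=\Gamma$, so $\Gamma(I)=yuu^T$ with $|u|=1$ and $0\le y\le1$. By (\ref{eq:riccati}), the geometry is Euclidean if $y=0$, and is layered with $c=1/y-1$ otherwise. The condition $\tr(\Gamma S)\equiv1$ holds only in the layered case with $c=0$.
\end{itemize}
This proves necessity in both parts. A layered geometry is not rotation invariant, since $\Gamma(I)$ has rank one.

\subsubsection*{Proof of Theorem \ref{thm:riem}: sufficiency}

The assertions of realizability follow from Theorem \ref{thm:main}(b), and the Euclidean geometry is observable by Proposition \ref{prop:time}. It remains to treat the layered geometries.

Fix $X\in\PN$ and put $H(S)=I+(S-X)\Gamma(X)$. Its determinant is $(c+u^TSu)/(c+u^TXu)>0$. From (\ref{eq:layered}) we get $\Gamma(S)H(S)=\Gamma(X)$, and so $\partial_CH=C\Gamma H$. By (\ref{eq:transport}), the fields $HVH^T$ with constant $V$ are parallel. The metric $\|H^{-1}BH^{-T}\|_F^2$ is therefore parallel, and the geometry is Riemannian.

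A geodesic from $X$ with initial velocity $V$ satisfies $\gamma'=HVH^T$. Hence
$$
\frac{d}{dt}F(\gamma-X,\Gamma(X))=H^{-1}\gamma'H^{-T}=V .
$$
Let $X$ be a mean of $\mu$, and write $\Delta_i=S_i-X$ and $a_i=u^TS_iu$. Then (\ref{eq:mean}) gives
$$
0=\sum_iw_iF(\Delta_i,\Gamma(X))=\sum_iw_i\left(\Delta_i-\frac{\Delta_iuu^T\Delta_i}{c+a_i}\right).
$$
Multiplying by $u$ yields $\sum_iw_i\Delta_iu/(c+a_i)=0$, that is, $Xu=z$. Thus $X=M_{u,c}(\mu)$.

Now put $f_i=a_i/(c+a_i)$, $f=\sum_iw_if_i$ and $\nu=\sum_i(w_if_i/f)\delta_{S_i}$. Since $f_i/a_i=1/(c+a_i)$, the vector $z$ is the same for $M_{u,0}(\nu)$ and $M_{u,c}(\mu)$. Consequently
$$
X=f\,M_{u,0}(\nu)+\sum_iw_i(1-f_i)S_i,\qquad
\mu=f\nu+\sum_iw_i(1-f_i)\delta_{S_i}.
$$
In physical terms, a fraction $f_i$ of material $i$ is finely layered, and the rest is left in large pure regions. By (F3) and Lemma \ref{lem:closure}(c), $X$ is observable. \hfill$\Box$

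\subsubsection*{Proof of Proposition \ref{prop:generic}}

(a) Put $\hat B=S^{-1/2}BS^{-1/2}$. The mean is
$$
S^{1/2}(I-t^2\hat B^2)^{1/2}S^{1/2}=S-\tfrac12t^2BS^{-1}B+O(t^4).
$$
Suppose it is observable along a sequence $t\to0$. Then (\ref{eq:sandwich}) and Lemma \ref{lem:contrast} give $\frac12BS^{-1}B\preceq B\Gamma B$ for some $\Gamma\in\K(S)$. The quadratic form of $S^{1/2}\Gamma S^{1/2}$ is thus at least $\frac12|v|^2$ for $v$ in the range of $\hat B$. Its trace is one, so $B$ has rank at most two, a contradiction.

(b) The trace form of the Hashin--Shtrikman lower bound (Tartar, 1985; Allaire, 2002, Section 2.2) states that, for $b>1$, every $G\in\G(\frac12\delta_I+\frac12\delta_{bI})$ has $G-I$ positive definite and
$$
\tr\left[(G-I)^{-1}\right]\le1+\frac{2N}{b-1}.
$$
By (\ref{eq:sandwich}), every observable tensor satisfies the same inequality. For $\sqrt b\,I$ and $N=3$, it reduces to $(\sqrt b-1)(\sqrt b-2)\ge0$, which fails for $1<b<4$. \hfill$\Box$

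\subsection*{The swelling effect}

\subsubsection*{Proof of Theorem \ref{thm:swell}}

For small $U,B\in\SN$, put
$$
E(U,B)=S+U-M(S+U+B,\ S+U-B).
$$
By (\ref{eq:sandwich}) and Lemma \ref{lem:contrast},
$$
0\preceq E(U,B)\preceq B\Gamma_{U,B}B+O(\|B\|^3),\qquad \Gamma_{U,B}\in\K(S+U).
$$
So the Taylor expansion of $E$ at zero starts with a quadratic term $q(U,B)\succeq0$, and $q(U,0)=0$. A nonnegative quadratic form vanishing on the subspace $B=0$ depends on $B$ alone. Thus $q(U,B)=R(B)$, and $R$ satisfies the hypothesis of Lemma \ref{lem:quad}. We obtain
\begin{equation}\label{eq:rule}
M(S+U+B,\ S+U-B)=S+U-B\Gamma B+o(\|U\|^2+\|B\|^2),
\end{equation}
where $\hat\Gamma=S^{1/2}\Gamma S^{1/2}$ is positive semi-definite with trace at most one. For the pair $S_t^\pm$, this gives
$$
S^{-1/2}M(S_t^+,S_t^-)S^{-1/2}=I+t^2\left(\tfrac12L^2-L\hat\Gamma L\right)+o(t^2),
\qquad
\sigma(L)=\tfrac12-\tr(\hat\Gamma L^2).
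$$
Let $L$ be uniform on the unit sphere of traceless symmetric matrices. Then $\mathbb{E}L^2$ is rotation invariant and has trace one, so it equals $I/N$. Hence
$$
\max_L\sigma(L)\ \ge\ \mathbb{E}\,\sigma(L)=\frac12-\frac{\tr\hat\Gamma}{N}\ \ge\ \frac12-\frac1N .
$$
The Euclidean mean has $\hat\Gamma=0$. The power mean is the geodesic midpoint of the geometry in Corollary \ref{cor:power}, so it has $\hat\Gamma=I/N$.

If the bound is attained, then $\tr\hat\Gamma=1$ and $\sigma$ is constant. Take $L$ proportional to $vv^T-I/N$ with $|v|=1$. The square of this matrix is $(1-2/N)vv^T+I/N^2$. Since $N\ge3$, it follows that $v^T\hat\Gamma v$ does not depend on $v$, and so $\hat\Gamma=I/N$. By (\ref{eq:rule}), $M$ agrees with the power mean up to second order. \hfill$\Box$

\subsubsection*{Proof of Proposition \ref{prop:rough}}

(a) By Lemma \ref{lem:closure}(b) and induction, it is enough to treat $\mu=(1-w)\delta_{S_1}+w\delta_{S_2}$ with $\det S_2\le\det S_1$. The formula for $M_{u,0}$ commutes with a congruence by $g$ when $u$ is replaced by the unit vector along $g^{-T}u$. We may therefore assume that $S_1=I$ and $S_2=\mbox{diag}(b_1,b_2,b_3)$, with $b_1b_2b_3\le1$. Two of the three numbers lie on the same side of one, so we may also assume that $(b_2-1)(b_3-1)\ge0$. Layers normal to the first axis give the determinant
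$$
\frac{(1-w+wb_2)(1-w+wb_3)}{1-w+w/b_1}
=\frac{1-w+wb_2b_3-w(1-w)(b_2-1)(b_3-1)}{1-w+w/b_1}\ \le\ 1 .
$$

(b) Take $L=\frac12\mbox{diag}(1,1,-1,-1,0,\ldots,0)$, so that $L^2\preceq I/4$. Let $T$ be observable. By (\ref{eq:sandwich}) and Lemma \ref{lem:contrast}, there is a $\hat\Gamma\succeq0$ with $\tr\hat\Gamma=1+O(t^2)$ such that
$$
\log\det T-\log\det S\ \ge\ t^2\left(\tfrac12-\tr(\hat\Gamma L^2)\right)+O(t^3)\ \ge\ \tfrac14t^2+O(t^3),
$$
uniformly in $T$. \hfill$\Box$

\section*{Reference}

\begin{enumerate}
\item Allaire, G. (1992). Homogenization and two-scale convergence. \textit{SIAM Journal on Mathematical Analysis} {\bf 23}, 1482--1518.

\item Allaire, G. (2002). \textit{Shape Optimization by the Homogenization Method}. Springer.

\item Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2006). Log-Euclidean metrics for fast and simple calculus on diffusion tensors. \textit{Magnetic Resonance in Medicine} {\bf 56}, 411--421.

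\item Avellaneda, M. (1987). Iterated homogenization, differential effective medium theory and applications. \textit{Communications on Pure and Applied Mathematics} {\bf 40}, 527--554.

\item Brown, W. F. (1955). Solid mixture permittivities. \textit{Journal of Chemical Physics} {\bf 23}, 1514--1517.

\item \v{C}ap, A. and Slov\'ak, J. (2009). \textit{Parabolic Geometries I: Background and General Theory}. American Mathematical Society.

\item Carmichael, O., Chen, J., Paul, D. and Peng, J. (2010). Geometric kernel smoothing of tensor fields. arXiv:1011.6298.

\item Carmichael, O., Chen, J., Paul, D. and Peng, J. (2013). Diffusion tensor smoothing through weighted Karcher means. \textit{Electronic Journal of Statistics} {\bf 7}, 1913--1956.

\item De Masi, A., Ferrari, P. A., Goldstein, S. and Wick, W. D. (1989). An invariance principle for reversible Markov processes. Applications to random motions in random environments. \textit{Journal of Statistical Physics} {\bf 55}, 787--855.

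\item Dryden, I. L., Koloydenko, A. and Zhou, D. (2009). Non-Euclidean statistics for covariance matrices, with applications to diffusion tensor imaging. \textit{Annals of Applied Statistics} {\bf 3}, 1102--1123.

\item Dykhne, A. M. (1971). Conductivity of a two-dimensional two-phase system. \textit{Soviet Physics JETP} {\bf 32}, 63--65.

\item \'Emery, M. and Mokobodzki, G. (1991). Sur le barycentre d'une probabilit\'e dans une vari\'et\'e. \textit{S\'eminaire de Probabilit\'es XXV}, 220--233. Springer.

\item Francfort, G. A. and Milton, G. W. (1994). Sets of conductivity and elasticity tensors stable under lamination. \textit{Communications on Pure and Applied Mathematics} {\bf 47}, 257--279.

\item Hashin, Z. and Shtrikman, S. (1962). A variational approach to the theory of the effective magnetic permeability of multiphase materials. \textit{Journal of Applied Physics} {\bf 33}, 3125--3131.

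\item Jikov, V. V., Kozlov, S. M. and Oleinik, O. A. (1994). \textit{Homogenization of Differential Operators and Integral Functionals}. Springer.

\item Landau, L. D. and Lifshitz, E. M. (1960). \textit{Electrodynamics of Continuous Media}. Pergamon.

\item Lim, Y. and P\'alfia, M. (2012). Matrix power means and the Karcher mean. \textit{Journal of Functional Analysis} {\bf 262}, 1498--1514.

\item Lin, Z. (2019). Riemannian geometry of symmetric positive definite matrices via Cholesky decomposition. \textit{SIAM Journal on Matrix Analysis and Applications} {\bf 40}, 1353--1370.

\item Looyenga, H. (1965). Dielectric constants of heterogeneous mixtures. \textit{Physica} {\bf 31}, 401--406.

\item Matheron, G. (1967). \textit{\'El\'ements pour une th\'eorie des milieux poreux}. Masson.

\item Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \textit{Annali della Scuola Normale Superiore di Pisa} {\bf 17}, 189--206.

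\item Milton, G. W. (1985). The coherent potential approximation is a realizable effective medium scheme. \textit{Communications in Mathematical Physics} {\bf 99}, 463--500.

\item Milton, G. W. (2002). \textit{The Theory of Composites}. Cambridge University Press.

\item Nesi, V. and Milton, G. W. (1991). Polycrystalline configurations that maximize electrical resistivity. \textit{Journal of the Mechanics and Physics of Solids} {\bf 39}, 525--542.

\item Nielsen, F. and Okamura, K. (2026). Dual-connection midpoint matrix means and their Gauss composition. arXiv:2609.07551.

\item P\'alfia, M. (2012). Semigroups of operator means and generalized Karcher equations. arXiv:1208.5603.

\item Pasternak, O., Sochen, N. and Basser, P. J. (2010). The effect of metric selection on the analysis of diffusion tensor MRI data. \textit{NeuroImage} {\bf 49}, 2190--2204.

\item Pennec, X., Fillard, P. and Ayache, N. (2006). A Riemannian framework for tensor computing. \textit{International Journal of Computer Vision} {\bf 66}, 41--66.

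\item Tartar, L. (1985). Estimations fines des coefficients homog\'en\'eis\'es. In \textit{Ennio De Giorgi Colloquium}, Ed. Kr\'ee, P., 168--187. Pitman.

\item Tartar, L. (1990). $H$-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. \textit{Proceedings of the Royal Society of Edinburgh A} {\bf 115}, 193--230.

\item Thanwerdas, Y. and Pennec, X. (2023). $O(n)$-invariant Riemannian metrics on SPD matrices. \textit{Linear Algebra and its Applications} {\bf 661}, 163--201.
\end{enumerate}

\end{document}
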